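\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{A Short Proof of the Existence Conditions for a Generalized
R\'{e}nyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vigelis, de Andrade and Cavalcante determined which deformed exponentials
$\varphi$ give rise to a generalized R\'{e}nyi divergence. For a non-atomic
$\sigma$-finite measure, the ratio $\varphi(u)/\varphi(u-\lambda_0)$ has to
stay bounded as $u\to\infty$, for some $\lambda_0>0$. For the counting
measure on $\mathbb{N}$ there is no restriction. We give a short proof, in
which both existence statements follow from one convexity inequality and
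non-existence follows from one explicit pair of densities. The same proof
settles every nonzero $\sigma$-finite measure: the growth condition is needed
exactly when the measure is not purely atomic.
\end{abstract}

\section{Introduction}

A divergence quantifies how much two probability distributions differ. The
divergence attached to Shannon entropy is that of Kullback and Leibler
\cite{KL}, and R\'{e}nyi \cite{Renyi} placed it in a one-parameter family.
More general families arise when the exponential function gives way to a
deformed exponential, a notion developed by Naudts \cite{Naudts} for
statistical physics. Vigelis and Cavalcante \cite{VC} built non-parametric
families of distributions from such functions, and de Souza, Vigelis and
Cavalcante \cite{SVC} used them to generalize R\'{e}nyi divergence. This last
divergence is defined through a normalizing equation, which need not have a
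solution.

The existence problem was solved by Vigelis, de Andrade and Cavalcante
\cite{VAC} for non-atomic measures and for the counting measure
(Propositions~8 and~11 there, combined with Proposition~3). Theirs is the only
earlier proof known to us. It first characterizes, by a pointwise inequality,
the directions $u_0$ along which one can normalize. In the non-atomic case
this takes a measurable approximation of suprema and a lemma from
\cite{Musielak} on extracting disjoint sets. A suitable $u_0$ is then
assembled from a subsequence of implicitly defined thresholds. A further
argument, in two cases, leads back to the normalizing equation.

Our proof of the existence theorem uses none of these steps. Convexity shows
directly that any small enough $u_0$ will do, in both cases where existence
holds. In the remaining case we write down two densities for which the
normalizing integral jumps from a value below $1$ to $+\infty$. The proof is
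complete at the end of Section~\ref{sec:atomic}. In
Section~\ref{sec:prescribed}, which that proof does not use, we also recover
the criteria of \cite{VAC} for a prescribed $u_0$. One of them,
\cite[Proposition~3]{VAC}, requires the added hypothesis that $\varphi$ is
not affine on $\{\varphi>0\}$, as Example~\ref{exa:affine} shows.

Several ingredients have precedents. Montrucchio and Pistone
\cite[Section~3]{MP} observed, for a class of Lipschitz deformed exponentials
on a probability space, that integrable perturbations preserve integrability.
Our existence argument is of this kind, with convexity in place of a global
Lipschitz bound. Placing large values on small sets is the classical way to
prove that the $\Delta_2$-condition is necessary in Orlicz space theory
\cite{KR}, and non-existence of $u_0$ for one particular $\varphi$ goes back
to \cite[Example~2]{SVC}. We avoid extracting disjoint sets by adding up
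non-negative functions, as in the usual proof that a positive operator between
Banach lattices is bounded.

We now fix the notation. Throughout, $(T,\Sigma,\mu)$ is a $\sigma$-finite
measure space with $\mu(T)>0$, and $\mathcal{P}_\mu$ is the set of measurable
$p>0$ with $\int_T p\,d\mu=1$. Relations between functions on $T$ are
understood almost everywhere. By $\sigma$-finiteness we can fix an integrable
function $w\colon T\to(0,1]$.

A function $\varphi\colon\mathbb{R}\to[0,\infty)$ is a \emph{deformed
exponential} if it is convex, tends to $0$ at $-\infty$, and tends to $\infty$
at $\infty$. It is then continuous and non-decreasing, and it is strictly
increasing on the interval $\{\varphi>0\}$. We write
$\varphi^{-1}\colon(0,\infty)\to\mathbb{R}$ for the inverse of its restriction
to that interval. Given a measurable $u_0\colon T\to(0,\infty)$, an order
$\alpha\in(0,1)$ and $p,q\in\mathcal{P}_\mu$, put
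\[
m=\alpha\varphi^{-1}(p)+(1-\alpha)\varphi^{-1}(q),\qquad
N(\lambda)=\int_T\varphi(m+\lambda u_0)\,d\mu\quad(\lambda\in\mathbb{R}).
\]
The generalized R\'{e}nyi divergence is
$\mathcal{D}^{(\alpha)}_\varphi(p\parallel q)=\kappa/(\alpha(1-\alpha))$,
where $\kappa$ solves
\begin{equation}
N(\kappa)=1.\label{eq:kappa}
\end{equation}
For $\varphi=\exp$ and $u_0=1$ one finds
$\kappa=-\log\int_T p^\alpha q^{1-\alpha}d\mu$, which gives R\'{e}nyi
divergence up to the factor $1/\alpha$. In general, monotonicity and convexity
yield
\begin{equation}
\min(p,q)\le\varphi(m)\le\alpha p+(1-\alpha)q,\label{eq:jensen}
\end{equation}
so that $N(0)\le1$.

Two standard facts about atoms will be used. First, $T$ is the disjoint union
of at most countably many atoms, each of finite measure, and a set containing
no atom. The measure is \emph{purely atomic} if the latter set is null, and
\emph{non-atomic} if there are no atoms. The second fact is Sierpi\'{n}ski's
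theorem \cite{Sierpinski}: if a measurable set $E$ contains no atom of a
$\sigma$-finite measure $\nu$, then every number in $[0,\nu(E)]$ is the
measure of some measurable subset of $E$.

\section{Existence Conditions}

Call a measurable function $u_0\colon T\to(0,\infty)$ \emph{admissible} if,
for every measurable $c\colon T\to\mathbb{R}$,
\begin{equation}
\int_T\varphi(c)\,d\mu<\infty\quad\Longrightarrow\quad
\int_T\varphi(c+\lambda u_0)\,d\mu<\infty\ \text{ for all }\lambda>0.
\label{eq:admissible}
\end{equation}
This is condition (2.1) of \cite{VAC}. It is enough to check it for
$\lambda=1$ and all $c$: iteration then gives all positive integers $\lambda$,
and monotonicity gives the rest.

\begin{thm}\label{thm:main}
Let $\mu$ be a nonzero $\sigma$-finite measure, let $\varphi$ be a deformed
exponential, and let $\alpha\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[(a)] There is an admissible function $u_0$.
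\item[(b)] There is a measurable $u_0\colon T\to(0,\infty)$ for which
\eqref{eq:kappa} has a solution for all $p,q\in\mathcal{P}_\mu$.
\item[(c)] The measure $\mu$ is purely atomic, or there is $\lambda_0>0$ with
\begin{equation}
\limsup_{u\to\infty}\frac{\varphi(u)}{\varphi(u-\lambda_0)}<\infty.
\label{eq:growth}
\end{equation}
\end{itemize}
\end{thm}

The main result of \cite{VAC} is obtained by taking $\mu$ non-atomic, or equal
to the counting measure on $\mathbb{N}$. The step from (a) to (b) is the usual
intermediate value argument, which we include for completeness.

\begin{prop}\label{prop:kappa}
If $u_0$ is admissible, then for all $\alpha\in(0,1)$ and
$p,q\in\mathcal{P}_\mu$ equation \eqref{eq:kappa} has exactly one real
solution, and this solution is non-negative.
\end{prop}

\begin{proof}
Since $N(0)\le1$, admissibility makes $N$ finite everywhere. It is continuous
by dominated convergence, and tends to $\infty$ as $\lambda\to\infty$ by
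monotone convergence. So there is a solution $\kappa\ge0$. It is unique
because $\varphi(m)>0$, which gives $N(\lambda)<N(\lambda')$ whenever
$\lambda<\lambda'$ and $\lambda'\ge0$.
\end{proof}

Admissible functions will come from the following inequality. For $u,h\in
\mathbb{R}$ and $0\le\theta\le1$, convexity and $\varphi\ge0$ give
\begin{equation}
\varphi(u+\theta h)\le\varphi(u)+\theta\,\varphi(u+h).\label{eq:chord}
\end{equation}

\subsection{Non-atomic case}

The growth condition is sufficient, whether or not $\mu$ has atoms.

\begin{prop}\label{prop:sufficient}
If \eqref{eq:growth} holds, then every integrable $u_0$ with
$0<u_0\le\lambda_0$ is admissible. In particular, $u_0=\lambda_0w$ is
admissible.
\end{prop}

\begin{proof}
Choose $M>0$ and $b$ with $\varphi(u+\lambda_0)\le M\varphi(u)$ for $u\ge b$.
By monotonicity, $\varphi(u+\lambda_0)\le M\varphi(u)+\varphi(b+\lambda_0)$
for every real $u$. Taking $h=\lambda_0$ and $\theta=u_0/\lambda_0$ in
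\eqref{eq:chord}, we get
\[
\varphi(c+u_0)\le(1+M)\varphi(c)+\frac{\varphi(b+\lambda_0)}{\lambda_0}\,u_0.
\]
The right-hand side is integrable whenever $\varphi(c)$ is.
\end{proof}

For necessity, it is enough that some part of $\mu$ be non-atomic.

\begin{prop}\label{prop:necessary}
Suppose that $\mu$ is not purely atomic and that \eqref{eq:growth} fails for
every $\lambda_0>0$. Then for each measurable $u_0\colon T\to(0,\infty)$ there
are $p,q\in\mathcal{P}_\mu$ such that \eqref{eq:kappa} has no real solution,
for any $\alpha\in(0,1)$.
\end{prop}

\begin{proof}
If $\varphi$ were affine on $\{\varphi>0\}$, the ratio in \eqref{eq:growth}
would tend to $1$. So there are $x<y$ with $\varphi(x)>0$ such that $\varphi$
is not affine on $[x,y]$. Being convex, $\varphi$ lies strictly below its
chord on $(x,y)$. Inside the non-atomic part of $T$, choose disjoint sets $B$
and $E$ of positive measure such that $\varphi(y)\mu(B)<1/2$ and
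$u_0\ge\delta$ on $E$, for some $\delta>0$.

For each $n\ge1$, the failure of \eqref{eq:growth} at $\lambda_0=1/n$ provides
a number $v_n$ with
\[
\varphi(v_n+1/n)\ge4^n\varphi(v_n),
\]
and we can take it so large that $\varphi(v_n)\mu(E)\ge1$. By Sierpi\'{n}ski's
theorem there is $A_n\subseteq E$ with $\varphi(v_n)\mu(A_n)=3^{-n}$. These
sets may overlap. The function $f=\sum_{n\ge1}\varphi(v_n)\chi_{A_n}$ has
integral $1/2$, so there are constants $a_1,a_2>0$ for which
\begin{equation}
p=\varphi(x)\chi_B+(f+a_1w)\chi_{T\setminus B},\qquad
q=\varphi(y)\chi_B+(f+a_2w)\chi_{T\setminus B}\label{eq:pq}
\end{equation}
belong to $\mathcal{P}_\mu$.

The second inequality in \eqref{eq:jensen} is strict on $B$. Hence
$N(\lambda)\le N(0)<1$ for $\lambda\le0$. On $A_n$, the first inequality in
\eqref{eq:jensen} gives $\varphi(m)>\varphi(v_n)$, and so $m>v_n$. Therefore,
for $\lambda>0$ and every $n\ge1/(\lambda\delta)$,
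\[
N(\lambda)\ge\varphi(v_n+1/n)\,\mu(A_n)\ge(4/3)^n.
\]
Thus $N(\lambda)=\infty$ for $\lambda>0$, and $N$ never takes the value $1$.
\end{proof}

\begin{example}
For the Tsallis-type exponential $\varphi(u)=\max(1+u/r,0)^r$ with $r\ge1$,
the ratio in \eqref{eq:growth} tends to $1$ for every $\lambda_0$. Hence every
positive, bounded, integrable $u_0$ is admissible. On the other hand, the
function of \cite[Example~2]{SVC} equals $e^{(u+1)^2/2}$ for $u\ge0$. Its
ratio is $e^{\lambda_0(u+1)-\lambda_0^2/2}$ for $u\ge\lambda_0$, so no $u_0$
is admissible unless $\mu$ is purely atomic.
\end{example}

\subsection{Purely atomic case}\label{sec:atomic}

Let $\mu$ be purely atomic, with atoms of masses $\mu_i\in(0,\infty)$. A
measurable function is almost everywhere constant on each atom, so we identify
it with the sequence of its values. No growth condition is needed here,
because integrability of $\varphi(c)$ already bounds all but finitely many
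values of $c$.

\begin{prop}\label{prop:atomic}
Let $\mu$ be purely atomic, let $\varphi$ be any deformed exponential, and put
$b_i=\varphi^{-1}(1/\mu_i)$. Every sequence $\{u_{0,i}\}\subset(0,1]$ with
$\sum_i\mu_iu_{0,i}\varphi(b_i+1)<\infty$ is admissible.
\end{prop}

\begin{proof}
Let $\sum_i\mu_i\varphi(c_i)<\infty$. For all but finitely many $i$ we have
$\mu_i\varphi(c_i)<1$, hence $c_i<b_i$. For these $i$, inequality
\eqref{eq:chord} with $h=1$ gives
\[
\mu_i\varphi(c_i+u_{0,i})\le\mu_i\varphi(c_i)+\mu_iu_{0,i}\varphi(b_i+1),
\]
and the right-hand side is summable.
\end{proof}

Such sequences always exist: take $u_{0,i}$ so small that the $i$th term of
the series is at most $2^{-i}$. For the counting measure, $b_i$ does not
depend on $i$, so the single sequence $u_{0,i}=2^{-i}$ serves for all deformed
exponentials.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:kappa} shows that (a) implies (b), and
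Proposition~\ref{prop:necessary} that (b) implies (c).
Propositions~\ref{prop:sufficient} and~\ref{prop:atomic} show that (c)
implies~(a).
\end{proof}

\subsection{Criteria for a prescribed function}\label{sec:prescribed}

Propositions~3, 4 and~9 of \cite{VAC} decide whether a given $u_0$ is
admissible. Theorem~\ref{thm:main} did not need them, but adding up
overlapping functions shortens their proofs as well. We express the criteria
through the inequality
\begin{equation}
\varphi(u+u_0(t))\le K\varphi(u)+g(t),\label{eq:pointwise}
\end{equation}
with a constant $K\ge1$ and an integrable function $g\ge0$. Inequalities of
this type, and the suprema used below to obtain them, are classical for
superposition operators \cite{AZ,DZ} and Musielak--Orlicz spaces
\cite[\S8]{Musielak}. No result from those works is assumed.

\begin{prop}\label{prop:criterion}
Let $\mu$ be non-atomic, let $u_0\colon T\to(0,\infty)$ be measurable, and let
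$\alpha\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[(i)] For some $K\ge1$ and some integrable $g\ge0$, inequality
\eqref{eq:pointwise} holds for almost every $t$ and all $u\in\mathbb{R}$.
\item[(ii)] The function $u_0$ is admissible.
\end{itemize}
If $\varphi$ is not affine on $\{\varphi>0\}$, they are also equivalent to:
\begin{itemize}
\item[(iii)] Equation \eqref{eq:kappa} has a solution for all
$p,q\in\mathcal{P}_\mu$.
\end{itemize}
\end{prop}

\begin{proof}
Integrating \eqref{eq:pointwise} at $u=c(t)$ shows that (i) implies (ii), and
(ii) implies (iii) by Proposition~\ref{prop:kappa}.

Suppose that (i) fails, and let $0<\eta<1/2$. For $n\ge1$ put
\[
K_n=n2^n/\eta,\qquad H_n(t,u)=\varphi(u+u_0(t)/n)-K_n\varphi(u).
\]
The function $g_n=\sup_uH_n(\cdot,u)$ is non-negative, as one sees by letting
$u\to-\infty$. It is measurable, since by continuity the supremum may be taken
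over $\mathbb{Q}$. It is not integrable, for otherwise $n$ applications of
$\varphi(u+u_0/n)\le K_n\varphi(u)+g_n$ would give (i). By monotone
convergence there is a finite set $F_n\subset\mathbb{Q}$ such that the
positive part of $\max_{r\in F_n}H_n(\cdot,r)$ has integral greater than $n$.

Let $c_n(t)$ be the least $r\in F_n$ attaining this maximum, and let $D_n$ be
the set where the maximum is positive. The measure
$\varphi(c_n+u_0/n)\,d\mu$ is $\sigma$-finite and non-atomic, and it gives
$D_n$ a mass greater than $n$. So there is $A_n\subseteq D_n$ with
\[
\int_{A_n}\varphi(c_n+u_0/n)\,d\mu=n,\qquad\text{and hence}\qquad
\int_{A_n}\varphi(c_n)\,d\mu\le\frac{n}{K_n}=\eta2^{-n}.
\]
The function $f=\sum_{n\ge1}\varphi(c_n)\chi_{A_n}$ has integral at most
$\eta$. If $c$ is measurable and $\varphi(c)>f$, then $c>c_n$ on $A_n$, so
$\int_T\varphi(c+\lambda u_0)\,d\mu\ge n$ whenever $\lambda\ge1/n$. Thus
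\begin{equation}
\varphi(c)>f\quad\Longrightarrow\quad
\int_T\varphi(c+\lambda u_0)\,d\mu=\infty\ \text{ for all }\lambda>0.
\label{eq:blowup}
\end{equation}
The choice $c=\varphi^{-1}(f+w)$ shows that (ii) fails.

If $\varphi$ is not affine on $\{\varphi>0\}$, take $x<y$ as in the proof of
Proposition~\ref{prop:necessary}, and construct $f$ with
$\eta<\varphi(x)\mu(T)$. Then $\{f<\varphi(x)\}$ has positive measure, so it
contains a set $B$ with $0<\mu(B)<\mu(T)$ and $\varphi(y)\mu(B)<1/2$. With
these $f$ and $B$, formula \eqref{eq:pq} gives densities $p,q>f$ for which
$N(0)<1$. By \eqref{eq:jensen} and \eqref{eq:blowup}, $N(\lambda)=\infty$ for
all $\lambda>0$. Hence (iii) fails.
\end{proof}

In \cite[Proposition~3]{VAC}, the equivalence of (ii) and (iii) is stated for
every deformed exponential. The hypothesis we have added cannot be dropped.

\begin{example}\label{exa:affine}
Take $\varphi(u)=\max(u,0)$, Lebesgue measure on $\mathbb{R}$, and $u_0=1$.
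Then $\varphi(m)=\alpha p+(1-\alpha)q$, so $\kappa=0$ solves \eqref{eq:kappa}
for all $p$ and $q$. Yet $c=0$ violates \eqref{eq:admissible}. This does not
affect Theorem~\ref{thm:main}, since $w$ is admissible for this $\varphi$.
\end{example}

\begin{prop}\label{prop:criterion_seq}
Let $\mu$ be the counting measure on $\mathbb{N}$. A positive sequence
$\{u_{0,i}\}$ is admissible if, and only if, there are $K\ge1$,
$\varepsilon>0$ and a summable sequence $g\ge0$ such that \eqref{eq:pointwise}
holds for all $t\in\mathbb{N}$ and all $u$ with $\varphi(u)<\varepsilon$.
\end{prop}

\begin{proof}
If $\sum_i\varphi(c_i)<\infty$, then $\varphi(c_i)<\varepsilon$ for all but
finitely many $i$. Summing \eqref{eq:pointwise} over these $i$ proves
sufficiency.

Suppose that no such $K$, $\varepsilon$ and $g$ exist. Then, for each $n\ge1$,
the non-negative numbers
$\sup\{\varphi(u+u_{0,i})-4^n\varphi(u):\varphi(u)<2^{-n}\}$ have infinite sum
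over $i$. Hence there are a finite set $A_n$ and reals $c_{n,i}$, $i\in A_n$,
with
\[
\varphi(c_{n,i})<\min\{2^{-n},\,4^{-n}\varphi(c_{n,i}+u_{0,i})\},\qquad
\sum_{i\in A_n}\varphi(c_{n,i}+u_{0,i})\ge2^n.
\]
Take $A_n$ minimal, so that deleting any one index brings the last sum below
$2^n$. Estimating one index separately from the others, we get
$\sum_{i\in A_n}\varphi(c_{n,i})\le2^{-n}+4^{-n}2^n=2^{1-n}$. Now define
\[
c_i=\varphi^{-1}\Bigl(2^{-i}+\sum_{n:\,i\in A_n}\varphi(c_{n,i})\Bigr).
\]
Then $\sum_i\varphi(c_i)<\infty$. But $c_i>c_{n,i}$ for $i\in A_n$, so
$\sum_i\varphi(c_i+u_{0,i})\ge2^n$ for every $n$. Thus $\{u_{0,i}\}$ is not
admissible.
\end{proof}

Propositions~4 and~9 of \cite{VAC} are phrased with a constant
$\beta\in(0,1)$ and a measurable threshold
$c\colon T\to\mathbb{R}\cup\{-\infty\}$ such that $\varphi(c)$ is integrable,
where $\varphi(-\infty)=0$. They require
\[
\beta\varphi(u)\le\varphi(u-u_0(t))
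\]
for $u\ge c(t)$ in the non-atomic case, and for $u>c(t)$ with
$\varphi(u-u_0(t))<\varepsilon$ in the counting case. These conditions imply
ours, with $K=1/\beta$ and $g=\varphi(c)$. Conversely, ours imply them with
$\beta=1/(2K)$ and $c=\varphi^{-1}(2g+w)$, because $g(t)\le\varphi(u)/2$
whenever $u\ge c(t)$.

\section{Conclusions}

For a nonzero $\sigma$-finite measure and an order $\alpha\in(0,1)$, some
choice of $u_0$ makes the generalized R\'{e}nyi divergence well defined on all
pairs of positive densities exactly when the measure is purely atomic or
$\varphi$ satisfies \eqref{eq:growth} for some $\lambda_0>0$. Existence rests
on inequality \eqref{eq:chord}, and non-existence on the densities
\eqref{eq:pq}. The proof also makes $u_0$ explicit. Under \eqref{eq:growth},
any positive integrable function bounded by $\lambda_0$ can be used. For the
counting measure on $\mathbb{N}$, the sequence $2^{-i}$ works for every
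deformed exponential.

\end{document}
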